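\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,amsmath,amssymb}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\iwae}{\mathrm{IWAE}}
\newcommand{\sumo}{\mathrm{SUMO}}
\newcommand{\one}{\mathbf{1}}

\title{SUMO Revisited: A Short Proof of Unbiasedness\\ from One Exponential Variable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The SUMO estimator of Luo et al.\ (2020) removes the bias of importance-weighted bounds on a log marginal likelihood by truncating a telescoping series at random.
We give a short, self-contained proof of its unbiasedness.
Using one exponential random variable, we replace the importance-weighted estimates by a sequence that has the same means and increases to the log marginal likelihood on every sample path.
The theorem then follows from Tonelli's theorem.
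The weights may be unbounded, and the same construction proves unbiasedness of the gradient under first-moment conditions.
We also show that the order of expectations in the original derivation cannot in general be dropped.
\end{abstract}

\section{Introduction}

Latent variable models define the probability of an observation through an integral that is rarely available in closed form.
Importance sampling estimates this integral without bias, but learning calls for its logarithm, and the logarithm of the estimate is too small on average \citep{burda2016}.
This matters most when a log probability is being minimized, because an optimizer can then improve the objective by enlarging the bias.
\citet{luo2020} addressed the problem with SUMO, a Russian roulette estimator built from importance-weighted bounds.
Their main theorem says that SUMO is unbiased for every truncation distribution with unbounded support.

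Their derivation rests on three imported results.
The bounds increase with the number of samples, which is shown by averaging over subsets of the samples.
The bounds converge to the log marginal likelihood, which takes the law of large numbers and a further argument to pass from samples to expectations.
Finally, a general lemma on Russian roulette is applied to the resulting series.
The first two results need separate arguments because the estimates fluctuate: only their means are monotone.

In this work, we remove the fluctuations at the outset.
A one-line equality in distribution shows that the $k$-sample estimate has the same mean as the logarithm of a secant slope of one fixed concave function.
As $k$ grows, the secant rises to the tangent at the origin, whose slope is the marginal likelihood.
Monotonicity and convergence are thus a single fact, and the roulette acts on a series of nonnegative terms with a known sum.
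The complete proof takes half a page (Appendix~\ref{app:main}).
It invokes no subset averaging, law of large numbers or uniform integrability, and no earlier result on variational bounds or Russian roulette.

\section{Preliminaries}

\subsection{Latent variable models and importance weights}

Fix an observation $x$ and a model $p_\theta(x,z)$ with marginal likelihood $\mu=p_\theta(x)\in(0,\infty)$.
Let the proposal $q(z;x)$ be positive wherever $p_\theta(x,z)$ is positive, and draw $z_1,z_2,\dots$ independently from it.
Put
\begin{equation}
  w_i=\frac{p_\theta(x,z_i)}{q(z_i;x)},\qquad
  W_k=w_1+\dots+w_k,\qquad
  \iwae_k=\log\frac{W_k}{k}.
\end{equation}
The weights are independent copies of a nonnegative variable $w$ with mean $\mu$.

\subsection{Russian roulette and SUMO}

Let $K$ be a random positive integer, independent of the samples, and write $Q_k=\P(K\ge k)$.
For a fixed integer $m\ge1$, the estimator of \citet{luo2020} is
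\begin{equation}\label{eq:sumo}
  \sumo=\iwae_m+\sum_{k=m}^{K}\frac{\iwae_{k+1}-\iwae_k}{Q_k},
\end{equation}
where an empty sum is zero.
Their basic estimator has $m=1$, and their Algorithm~1 is \eqref{eq:sumo} with $K+m-1$ in place of $K$.
We assume throughout that
\begin{equation}\label{eq:assume}
  Q_k>0\ \text{ for all }k
  \qquad\text{and}\qquad
  \E[\iwae_m]>-\infty .
\end{equation}
For $m=1$, the second condition says that the evidence lower bound is finite.
The original derivation uses both conditions.
It also inherits from \citet{burda2016} the assumption that $w$ is bounded, which we do not make.
We write $\E_q$ for the expectation over the samples with $K$ held fixed, and $\E_K$ for the expectation over $K$.

\section{Unbiasedness of SUMO from one exponential variable}

\subsection{Replacing IWAE by an increasing sequence}

The main theorem of \citet{luo2020} is the following.
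\emph{Under \eqref{eq:assume},
\begin{equation}\label{eq:main}
  \E_K\big[\E_q[\sumo]\big]=\log p_\theta(x),
\end{equation}
and both expectations converge absolutely.
Whenever the joint expectation of SUMO over $K$ and the samples exists, it has the same value.}

Our proof uses the Laplace exponent $\psi(s)=-\log\E[e^{-sw}]$ of a single weight.
This is an increasing concave function that leaves the origin with slope $\mu$.
Draw one standard exponential variable $T$ and consider the secant from the origin to the point of the graph at height $T/k$:
\begin{equation}\label{eq:J}
  \tau_k=\psi^{-1}(T/k),\qquad J_k=\log\frac{\psi(\tau_k)}{\tau_k}.
\end{equation}
Concavity gives $J_k\uparrow\log\mu$ for every value of $T$.
Moreover, $\tau_k$ has the distribution of $T/W_k$, which gives $\E[J_k]=\E[\iwae_k]$.
We may therefore substitute $J_k$ for $\iwae_k$ in \eqref{eq:sumo}, after which the average over $K$ telescopes to $\log\mu$.
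The full derivation is in Appendix~\ref{app:main}.

As an illustration, standard exponential weights have $\psi(s)=\log(1+s)$.
In that case $J_k=\log\big((T/k)/(e^{T/k}-1)\big)$, which increases to $0=\log\mu$.

\subsection{Estimating the score function}

Hold $q$ fixed and suppose that $w$ is differentiable in $\theta$.
The companion statement for gradients is
\begin{equation}\label{eq:grad}
  \E_K\big[\E_q[\nabla_\theta\sumo]\big]=\nabla_\theta\log p_\theta(x).
\end{equation}
\citet{luo2020} obtain it by assuming that $\nabla_\theta\sumo$ is bounded, in which case it follows directly from \eqref{eq:main}.
That assumption is restrictive, since the factors $1/Q_k$ tend to infinity.
The variables $\tau_k$ let us replace it by conditions on a single weight.
\emph{Equation \eqref{eq:grad} holds, with both expectations absolutely convergent, if \eqref{eq:assume} holds and
\begin{equation}\label{eq:gradassume}
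  \E\|\nabla_\theta w\|<\infty,\qquad
  \E[\nabla_\theta w]=\nabla_\theta p_\theta(x),\qquad
  \E\|\nabla_\theta\log w\|<\infty .
\end{equation}}%
Both versions are proved in Appendix~\ref{app:grad}.

\subsection{Joint integrability and the choice of truncation}

The order of expectations in \eqref{eq:main} is the one in the derivation of \citet[Appendix~A.1]{luo2020}, who then write the result as a joint expectation.
Whether the joint expectation exists depends on the stopping rates $h_n=\P(K=n)/Q_n$.
\emph{If $K\ge m$ almost surely and $w$ is not almost surely constant, then
\begin{equation}\label{eq:joint}
  c\sum_{n\ge m}\frac{h_n}{n}
  \;\le\;\E\,|\sumo-\log\mu|\;\le\;
  2\sum_{n\ge m}h_n\,\E\,|\iwae_{n+1}-\log\mu|,
\end{equation}
where $c>0$ depends only on the distribution of $w$} (Appendix~\ref{app:joint}).

For $m=1$ and $Q_k=1/k$, the upper bound is finite if, for example, $w$ has finite variance and is bounded away from zero.
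The truncation that \citet{luo2020} use in practice has a geometric tail, with $h_n=0.1$ for all large $n$.
There the lower bound diverges, although very slowly, and the joint expectation is undefined.
The existence proviso following \eqref{eq:main} therefore cannot be removed.

\section{Related Work}

Randomized truncation goes back to early Monte Carlo work \citep{forsythe1950}, and was developed into a general debiasing method by \citet{mcleish2011} and \citet{rhee2015}.
Our last step is the usual interchange of sum and expectation behind these estimators, for which \citet{luo2020} cite \citet[Lemma~3]{chen2019}.
\citet{ishikawa2021} discuss the variance and cost of SUMO, and both they and \citet{shi2021} construct multilevel alternatives with finite variance.

Monotonicity and consistency of the IWAE bounds appear in \citet[Theorem~1]{burda2016}.
\citet{mattei2022} trace the monotonicity to \citet{marshall1965} and extend it using the convex order.
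\citet[Proposition~1]{maddison2017} derive consistency from almost sure convergence and an assumption of uniform integrability.
That assumption can be checked under \eqref{eq:assume} with an additional argument, so our contribution to \eqref{eq:main} is the proof and not the weaker hypothesis.
For gradients, \citet{daudel2024} obtain limits and expansions for expected ratios of sample means when the weights have a negative moment.
Appendix~\ref{app:grad} proves what the roulette needs, namely absolute summability of successive differences, without such a moment.

The closest antecedent of our argument is the classical formula
\[
  \E[\log W_k]=\int_0^\infty\big(e^{-s}-e^{-k\psi(s)}\big)\frac{ds}{s},
\]
which \citet{merhav2020} apply to problems in information theory.
The identity $\E[\iwae_k]=\E[J_k]$ is a quantile form of it.
Comparing logarithmic moments through Laplace transforms is also classical \citep[Section~5.A]{shaked2007}; see \citet{vila2026} for a recent account.
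The variable $T/W_k$ is distributed as the first arrival in the exponential race behind the Gumbel trick \citep{maddison2014,balog2017}, and the same device serves as an auxiliary variable for normalized random measures \citep{james2009}.
What we add is the use of one inverse transform for all sample sizes, which turns the IWAE bounds into a pathwise increasing sequence.
We do not know of an earlier proof of \eqref{eq:main} along these lines.

\section{Conclusion}

We proved that SUMO is unbiased using the secants of a concave function, one equality in distribution and Tonelli's theorem.
The same construction handles the gradient.
It preserves means but not higher moments, so it does not address the second-moment estimates that \citet{luo2020} use to choose a truncation distribution.
Those estimates play no part in unbiasedness.

\appendix
\section{Appendix}

\subsection{Derivation of unbiasedness}\label{app:main}

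By \eqref{eq:assume}, $w>0$ almost surely, so $\psi(s)=-\log\E[e^{-sw}]$ is a continuous increasing bijection of $[0,\infty)$.
It is concave by H\"older's inequality, and $\psi'(0+)=\mu$ by dominated convergence, since $0\le(1-e^{-sw})/s\le w$.
Let $T$ be standard exponential and independent of everything else.
Then $\tau_k=\psi^{-1}(T/k)$ decreases to $0$, and so
\begin{equation}\label{eq:mono}
  J_k=\log\frac{\psi(\tau_k)}{\tau_k}\ \uparrow\ \log\mu .
\end{equation}

The variables $T/W_k$ and $\tau_k$ have the same distribution, because for $s\ge0$,
\begin{equation}\label{eq:law}
  \P(T/W_k>s)=\E[e^{-sW_k}]=e^{-k\psi(s)}=\P(\tau_k>s).
\end{equation}
Now compare
\[
  \iwae_k=\log(T/k)-\log(T/W_k)
  \qquad\text{with}\qquad
  J_k=\log(T/k)-\log\tau_k .
\]
Since $\log T$ is integrable, $\iwae_k$ is integrable exactly when $J_k$ is, and then their means agree.
They are integrable for $k=m$, by \eqref{eq:assume} and $\iwae_m\le W_m/m$.
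They are therefore integrable for all $k\ge m$, since $J_m\le J_k\le\log\mu$.

For fixed $K$ the sum in \eqref{eq:sumo} is finite, so we may replace each $\iwae_k$ by $J_k$ when taking its mean.
The increments are then nonnegative, and Tonelli's theorem and \eqref{eq:mono} give
\begin{align*}
  \E_K\big[\E_q[\sumo]\big]
  &=\E[J_m]+\E_K\E_T\sum_{k\ge m}\frac{\one\{K\ge k\}}{Q_k}\,(J_{k+1}-J_k)\\
  &=\E[J_m]+\E_T\sum_{k\ge m}(J_{k+1}-J_k)
  \;=\;\log\mu .
\end{align*}
The outer expectation converges absolutely because $\E_q[\sumo]\ge\E[J_m]$.
If the joint expectation exists, it equals the iterated one by the Fubini--Tonelli theorem.
This completes the proof of the main theorem. \hfill$\square$

\subsection{Unbiasedness of the gradient}\label{app:grad}

\paragraph{Bounded gradients.}
Suppose that on a neighborhood of $\theta$ our standing assumptions hold and SUMO is differentiable, with gradient bounded by a constant.
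By the mean value theorem, the same constant bounds its difference quotients.
Dominated convergence, first for $\E_q$ and then for $\E_K$, lets us differentiate \eqref{eq:main} under both expectations.
This gives \eqref{eq:grad}.

\paragraph{First moments.}
Assume \eqref{eq:gradassume} instead.
Let $\partial$ be the derivative in one coordinate of $\theta$, write $v=\partial w$ and $v_i=\partial w_i$, and define
\[
  A(s)=\E[ve^{-sw}],\qquad B(s)=\E[we^{-sw}],\qquad R(s)=A(s)/B(s).
\]
Then $R$ is continuous and $R(0)=\partial\log p_\theta(x)$.
The constant $C=\int_0^\infty\E[|v|e^{-sw}]\,ds=\E|v/w|$ is finite.
By \eqref{eq:law}, $\tau_k$ has density $kB(s)e^{-(k-1)\psi(s)}$.
Writing $1/W_k=\int_0^\infty e^{-sW_k}\,ds$ and using Fubini's theorem, which applies because $C<\infty$, we obtain
\[
  g_k:=\E[\partial\,\iwae_k]=k\,\E\Big[\frac{v_1}{W_k}\Big]
  =k\int_0^\infty A(s)e^{-(k-1)\psi(s)}\,ds=\E[R(\tau_k)].
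\]
Let $R_0=R\,\one_{[0,1]}$.
The part of the integral beyond $s=1$ satisfies
\[
  \big|g_k-\E[R_0(\tau_k)]\big|\le Cke^{-(k-1)\psi(1)},
\]
which is summable in $k$.
Splitting $v$ into positive and negative parts writes $A$ as a difference of bounded monotone functions, and $1/B$ is bounded and monotone on $[0,1]$.
Hence $R_0$ is bounded and has finite total variation $V$.
Since $\tau_k\downarrow0$, for every value of $T$ we have
\[
  \sum_k|R_0(\tau_{k+1})-R_0(\tau_k)|\le V
  \qquad\text{and}\qquad
  R_0(\tau_k)\to R(0).
\]
Taking expectations shows that $\sum_k|g_{k+1}-g_k|<\infty$ and $g_k\to R(0)$.
Fubini's theorem now gives
\[
  \E_K\big[\E_q[\partial\,\sumo]\big]
  =g_m+\E_K\sum_{k\ge m}\frac{\one\{K\ge k\}}{Q_k}(g_{k+1}-g_k)=R(0),
\]
with absolute convergence. This is \eqref{eq:grad}. \hfill$\square$

\subsection{Existence of the joint expectation}\label{app:joint}

For $n\ge m$, let $S_n$ be the value of $\sumo-\log\mu$ when $K=n$.
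Thus $\E|\sumo-\log\mu|=\sum_{n\ge m}\P(K=n)\,\E|S_n|$.

\paragraph{Lower bound.}
The last weight $w=w_{n+1}$ enters $S_n$ only through $\log(W_n+w)/Q_n$.
Replace it by an independent copy $w'$ and subtract.
The triangle inequality, the bound $|\log a-\log b|\ge|a-b|/\max(a,b)$, and Jensen's inequality in $W_n$ give in turn
\begin{align*}
  2Q_n\,\E|S_n|
  &\ge\E\big|\log(W_n+w)-\log(W_n+w')\big|\\
  &\ge\E\frac{|w-w'|}{W_n+w+w'}
  \;\ge\;\E\frac{|w-w'|}{n\mu+w+w'}
  \;\ge\;\frac{2c}{n},
\end{align*}
where $c=\frac12\E\big[|w-w'|/(\mu+w+w')\big]>0$.
Multiplying by $h_n/2$ and summing proves the lower bound in \eqref{eq:joint}.
When that bound is infinite, the positive and negative parts of SUMO both have infinite mean.
Indeed, at least one does, and their $\E_q$-means differ by $\E_q[\sumo]$, which is integrable in $K$ by Appendix~\ref{app:main}.

\paragraph{Upper bound.}
Put $e_k=\iwae_k-\log\mu$.
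Since $Q_m=1$, summation by parts gives
\[
  S_n=\frac{e_{n+1}}{Q_n}-\sum_{k=m}^{n-1}\Big(\frac1{Q_{k+1}}-\frac1{Q_k}\Big)e_{k+1}.
\]
Apply the triangle inequality, take expectations and average over $n$.
The total coefficient of $\E|e_{k+1}|$ is $h_k+Q_{k+1}(1/Q_{k+1}-1/Q_k)=2h_k$, which proves the upper bound in \eqref{eq:joint}.
Finally, if $w\ge a>0$ has finite variance $\sigma^2$, then $\E|e_k|\le\E|W_k/k-\mu|/a\le\sigma/(a\sqrt k)$.
For $Q_k=1/k$ we have $h_n=1/(n+1)$, so the upper bound is finite. \hfill$\square$

\end{document}
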